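\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\v{\bm{v}}
\newcommand\e{\bm{e}}
\newcommand\q{\bm{q}}
\newcommand\w{\bm{w}}
\newcommand\x{\bm{x}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of cluster recovery after leapfrog re-embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Tan and Vavasis showed that sum-of-norms (SON) clustering recovers clusters with disjoint, possibly nonconvex supports once the data are re-embedded using leapfrog distances and multidimensional scaling. We give a short, self-contained proof under the same hypotheses. The matrix perturbation analysis that makes up most of the original proof is replaced by testing the Gram matrix on two vectors. One bounds the diameter of a cluster, and the other separates the means of two clusters. The proof gives an explicit SON parameter and, when the spectrum is cut at its eigengap, a failure probability of $O(e^{-cn})$ for $n$ samples. A separate short argument proves the same authors' recovery theorem for densities on the line, with a smaller error term.
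\end{abstract}

\section{Introduction}

The goal of clustering is to split points $\a_1,\ldots,\a_n\in\R^d$ into groups of similar points. Sum-of-norms (SON) clustering, due to Pelckmans et al.~\cite{pelckmans}, Hocking et al.~\cite{hocking} and Lindsten et al.~\cite{lindsten}, does so by solving
\begin{equation}
\min_{\x_1,\ldots,\x_n}\ \frac12\sum_{i=1}^n\norm{\x_i-\a_i}^2+\lambda\sum_{i<j}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
for a parameter $\lambda>0$. The objective is strongly convex, so it has a unique minimizer $\x^*$. Two indices $i,j$ receive the same label exactly when $\x_i^*=\x_j^*$.

Zhu et al.~\cite{zhu} proved that \eqref{eq:son} recovers two distant cubes. Panahi et al.~\cite{panahi} and Sun et al.~\cite{sun} proved recovery of any partition whose diameters are small enough compared with the distances between its means. Jiang et al.~\cite{jvz} treated Gaussian mixtures, using a characterization of clusters by Chiquet et al.~\cite{chiquet}. Disjointness alone is not enough: Dunlap and Mourrat~\cite{dunlap} showed that the method fails on two nearby balls, and Nguyen and Mamitsuka~\cite{nguyen} showed that it finds only convex clusters.

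Jiang, Tan and Vavasis~\cite{jtv} removed these obstacles by changing coordinates. They compute a shortest-path metric, the \emph{leapfrog distance}, turn it into new points $\b_1,\ldots,\b_n$ by multidimensional scaling (MDS), and apply \eqref{eq:son} to those points. Their main theorem \cite[Theorem 7]{jtv} says that this recovers the components of the support of any admissible density, with probability exponentially close to $1$. We know of no later proof. The difficult step is the analysis of MDS \cite[Appendix D]{jtv}, which takes eight lemmas. It builds an ideal block matrix, determines its spectrum, and embeds it. It then compares the two embeddings using optimal low-rank approximation, perturbation bounds for the matrix absolute value and square root, and an orthogonal alignment. Little et al.~\cite{little} also use eigenspace perturbation to analyze clustering after MDS, in a different data model.

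We show that no second embedding is needed. It suffices to separate cluster \emph{means}, and a difference of two means corresponds to a vector $\w\in\R^n$ with $\norm{\w}^2=O(1/n)$. The quadratic form of the Gram matrix at $\w$ can be read directly from the distances, and it is bounded away from zero. Because $\w$ is so short, discarding eigenvalues much smaller than $n$ hardly changes this form.

Section~\ref{sec:lf} bounds the leapfrog distance, and Section~\ref{sec:mds} defines the new coordinates. Section~\ref{sec:b} states the two estimates that replace the perturbation analysis. Section~\ref{sec:recovery} contains the main result, Theorem~\ref{thm:main}, and its one-dimensional companion. Section~\ref{sec:conc} concludes. The whole proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:lf}--\ref{app:recovery}. Appendices~\ref{app:gap} and~\ref{app:1d} prove the two supplementary results.

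Several ingredients are not new. The covering argument in Lemma~\ref{lem:lf} is that of \cite[Appendix C]{jtv}; Mckenzie and Damelin~\cite{mckenzie} proved similar bounds earlier for power-weighted shortest paths on manifolds. Theorem~\ref{thm:intra} uses the eigenvalue equation as in the proof of \cite[Theorem 4]{jtv}, but without the block matrix. Lemma~\ref{lem:son} is known \cite{chiquet,jvz,panahi,sun}, and we include a direct proof. Testing a squared distance matrix on vectors whose entries sum to zero is a classical device of Schoenberg~\cite{schoenberg}. Our main contribution is its use in Theorem~\ref{thm:inter} to control the truncated, non-Euclidean embedding.

\section{From coordinates to distances: leapfrog bounds}
\label{sec:lf}

Give a hop from $\a_i$ to $\a_j$ the cost $\norm{\a_i-\a_j}^2$. The leapfrog distance $\LF(\a_i,\a_j)$ is the least total cost of a sequence of hops from $\a_i$ to $\a_j$ through data points. It is symmetric and satisfies the triangle inequality.

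As in \cite{jtv}, a density $f$ on $\R^d$ is \emph{admissible} if its support $S$ is compact with path components $S_1,\ldots,S_K$, and there are constants $\ell,\theta,p,r_0>0$ such that, for every $k$,
\begin{enumerate}[(i)]
\item any two points of $S_k$ are joined by a path in $S_k$ of length at most $\ell$;
\item $f\ge\theta$ on $S_k$;
\item $\vol(\mathbb B(\x,r)\cap S_k)\ge pr^d$ for every ball $\mathbb B(\x,r)$ with $\x\in S_k$ and $0<r\le r_0$.
\end{enumerate}
Each $S_k$ is compact. This is assumed in \cite[Sections 6--7]{jtv}, and it also follows from (i) and the Arzel\`a--Ascoli theorem.

Let $\a_1,\ldots,\a_n$ be independent samples from an admissible $f$, let $\mu$ be their law, and let $C_k=\{i:\a_i\in S_k\}$. We assume $K\ge2$, since for $K=1$ every large $\lambda$ gives recovery by Lemma~\ref{lem:son}(a). Define the positive constants
\[
\delta=\min_{k\ne m}\dist(S_k,S_m),\qquad M=\diam(S)^2,\qquad \beta=\tfrac12\min_k\mu(S_k).
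\]
A single hop costs at most $M$, and a hop that changes cluster costs at least $\delta^2$. Hence
\begin{equation}
\LF\le M\ \text{ always},\qquad \LF\ge\delta^2\ \text{ between different clusters}.
\label{eq:trivial}
\end{equation}
Let $\Ev_r$ be the event that every point of $S$ is within distance $r$ of a sample and that $|C_k|\ge\beta n$ for all $k$. The next lemma is the only probabilistic step in the main proof (see Appendix~\ref{app:lf}).

\begin{lemma}
\label{lem:lf}
Let $0<r\le\min(r_0,\ell)$ and $\alpha=\theta p(r/3)^d$. Then $\Ev_r$ fails with probability at most
\begin{equation}
\alpha^{-1}e^{-\alpha n}+Ke^{-2\beta^2n}.
\label{eq:prob}
\end{equation}
On $\Ev_r$, we have $\LF(\a_i,\a_j)\le18\ell r$ whenever $i,j$ lie in the same cluster.
\end{lemma}

\section{From distances back to coordinates}
\label{sec:mds}

We use the embedding of \cite[Section 5.2]{jtv}. Define symmetric $n\times n$ matrices by
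\[
D_{ij}=\LF(\a_i,\a_j)^2,\qquad G_{ij}=D_{ij}-D_{i1}-D_{1j}.
\]
The Gram matrix $G$ may be indefinite. Let $\nu_1,\ldots,\nu_n$ be its eigenvalues in order of decreasing magnitude, with orthonormal eigenvectors $\q_1,\ldots,\q_n$. The re-embedded points in $\R^L$ are the columns of
\[
B=[\b_1,\ldots,\b_n]=\Diag\bigl(\sqrt{|\nu_1|},\ldots,\sqrt{|\nu_L|}\bigr)\,[\q_1,\ldots,\q_L]^T.
\]

It remains to choose $L$. Put $\tau_0=\beta\delta^4/4$. For $0<\tau\le\tau_0$, call $L$ \emph{$\tau$-valid} if
\begin{equation}
|\nu_s|\ge\tau n\quad(s\le L),\qquad |\nu_s|\le\tau_0n\quad(s>L).
\label{eq:valid}
\end{equation}
Such an $L$ always exists: keep the eigenvalues of magnitude at least $\tau n$. For large $n$, both rules given in \cite{jtv} produce a valid $L$.
\begin{itemize}
\item The \emph{eigengap rule} \cite[Section 5.2]{jtv} cuts the spectrum between eigenvalues of order $n$ and eigenvalues that are $o(n)$. This gives \eqref{eq:valid} with a fixed $\tau$.
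\item The \emph{cutoff rule} \cite[Appendix D.1]{jtv} cuts at $n^{1-\gamma/2}$, where $0<\gamma<1/d$. This gives \eqref{eq:valid} with $\tau=n^{-\gamma/2}$.
\end{itemize}

Our recovery proof uses only \eqref{eq:valid}, which does not require a gap. For completeness, we also verify that the eigengap rule is well defined (see Appendix~\ref{app:gap}).

\begin{lemma}
\label{lem:gap}
There are constants $L_*\le K-1$ and $\sigma,A>0$, depending only on $f$, such that on $\Ev_r$ with $r<\min(r_0,\ell,\delta)$,
\[
|\nu_s|\ge(\sigma-Ar)n\quad(s\le L_*),\qquad |\nu_s|\le Arn\quad(s>L_*).
\]
\end{lemma}

Taking $r=n^{-\gamma}$ shows that the eigengap is at $L_*$. Taking $r$ small and fixed shows that $L_*$ is $\tau$-valid for $\tau=\min(\sigma/2,\tau_0)$, except with probability $O(e^{-cn})$ for some $c>0$.

\medskip\noindent
{\bf Remark.} The analysis in \cite[Appendix D]{jtv} identifies the position of the eigengap with the rank of a block matrix built from the unknown labels. We neither use nor assert that identification, and work directly with the rules of the algorithm.

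\section{Properties of the re-embedded points}
\label{sec:b}

The following two statements are deterministic (see Appendix~\ref{app:b} for the proofs). In both, $L$ is $\tau$-valid and $\eps$ is an upper bound on the leapfrog distances within clusters.

\begin{theorem}[Cluster diameters]
\label{thm:intra}
If $i,j\in C_k$, then $\norm{\b_i-\b_j}\le4M\eps/\sqrt\tau$.
\end{theorem}

\begin{theorem}[Cluster means]
\label{thm:inter}
Suppose $\eps\le\delta^2/2$ and $|C_k|\ge\beta n$ for all $k$. Then the means $\bar\b_k=|C_k|^{-1}\sum_{i\in C_k}\b_i$ satisfy $\norm{\bar\b_k-\bar\b_m}\ge\delta^2$ for $k\ne m$.
\end{theorem}

Under either rule for $L$, Lemma~\ref{lem:lf} with $r=n^{-\gamma}$ now shows that embedded distances are $o(1)$ within clusters and at least $\delta^2-o(1)$ between clusters. These are Theorems 4 and 5 of \cite{jtv}.

\section{Recovery by sum-of-norms clustering}
\label{sec:recovery}

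We need two facts about \eqref{eq:son}. It merges any set whose diameter is small for its size, and it moves no point far (see Appendix~\ref{app:recovery}).

\begin{lemma}
\label{lem:son}
Let $\x^*$ solve \eqref{eq:son} for arbitrary data $\b_1,\ldots,\b_n$.
\begin{enumerate}[(a)]
\item If $C$ is a set of indices with $\norm{\b_i-\b_j}\le\lambda|C|$ for all $i,j\in C$, then the $\x_i^*$ with $i\in C$ coincide.
\item $\norm{\x_i^*-\b_i}\le\lambda(n-1)$ for every $i$.
\end{enumerate}
\end{lemma}

\subsection{Recovery of clusters with disjoint supports}

Our main result is the following quantitative form of \cite[Theorem 7]{jtv} (see Appendix~\ref{app:recovery}).

\begin{theorem}
\label{thm:main}
For every admissible $f$ there is a constant $c_0>0$ with the following property. Let $0<\tau\le\tau_0$, possibly depending on $n$, and put $\alpha=c_0\tau^{d/2}$. With probability at least
\[
1-\alpha^{-1}e^{-\alpha n}-Ke^{-2\beta^2n},
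\]
for every $\tau$-valid $L$, SON clustering of $\b_1,\ldots,\b_n$ with $\lambda=\delta^2/(2n)$ returns exactly the partition $C_1,\ldots,C_K$.
\end{theorem}

Thus recovery fails with probability $O(e^{-cn})$ under the eigengap rule. Under the cutoff rule $\alpha\ge c_0n^{-1/4}$, so it fails with probability $O(e^{-cn^{3/4}})$. In \cite{jtv}, ``exponentially close to $1$'' refers to a failure probability $O(e^{-cn^{\eta d}})$, where $\eta=1/d-\gamma$ is small. Our exponent $1-\gamma d/4$ for the cutoff rule exceeds $\eta d$ for every choice of $\gamma$.

\subsection{Recovery for densities on the line}

For $d=1$, the embedding used in \cite[Section 5.1]{jtv} is $b_i=\LF(\min_j a_j,a_i)$. On the line, a cheapest path visits every intermediate sample. So this embedding preserves order, and $|b_i-b_j|=\LF(a_i,a_j)$. Theorem~\ref{thm:main} holds for it too, as noted at the end of Appendix~\ref{app:recovery}.

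The second recovery result \cite[Theorem 8]{jtv} concerns this embedding and applies to Gaussian mixtures. We prove it with error $n^{-2.2}$ in place of $n^{-2.04}$ (see Appendix~\ref{app:1d}).

\begin{theorem}
\label{thm:1d}
Let $a_1,\ldots,a_n$ be independent samples from a law $\mu$ with a positive Lipschitz density $f$ on $\R$. Let $S_1,\ldots,S_K$ be disjoint compact intervals, ordered from left to right, and let $T_k$ be the gap between $S_k$ and $S_{k+1}$. Fix $\eps>0$. There is a constant $A$ such that, with probability $1-O(ne^{-n^{0.1}})$, SON clustering of $b_1,\ldots,b_n$ has the following properties. The samples in $S_k$ share a label if $\mu(S_k)>\eps$ and
\[
\lambda\ge\frac{2}{(\mu(S_k)-\eps)n^2}\int_{S_k}\frac{dx}{f(x)}+An^{-2.2}.
\]
Samples in different intervals $S_k$ have different labels if
\[
\lambda\le\frac1{n^2}\min_{k<K}\int_{T_k}\frac{dx}{f(x)}-An^{-2.2}.
\]
\end{theorem}

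\section{Conclusion and an open question}
\label{sec:conc}

Recovery after re-embedding follows from a covering bound, two test vectors and an averaging argument. The test vectors use nothing about the leapfrog distance except that it is a bounded metric, small within clusters and bounded below between them. For fixed $\tau$, conditions (ii) and (iii) serve only to bound from below the mass of balls of one fixed radius centered in $S$. By compactness, every probability measure with support $S$ has such a bound. Recovery with failure probability $O(e^{-cn})$ therefore needs only a compact support satisfying (i), and no density.

Our argument does need a lower bound on the retained eigenvalues. We do not know whether recovery persists for every fixed $L>L_*$.

\appendix

\section{Proof of the leapfrog bound (Lemma~\ref{lem:lf})}
\label{app:lf}

We use Hoeffding's inequality \cite{hoeffding}: a sum of $N$ independent variables, each confined to an interval of length $u$, exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/(Nu^2))$. The same bound holds for the lower tail.

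\begin{proof}[Proof of Lemma~\ref{lem:lf}]
Every ball of radius $r/3$ centered in $S$ has mass at least $\alpha$. Fix a maximal disjoint family of such balls. It has at most $1/\alpha$ members, so they all contain samples except with probability at most $\alpha^{-1}e^{-\alpha n}$. When they do, every $\x\in S$ is within $r$ of a sample, because $\mathbb B(\x,r/3)$ meets a member of the family. Hoeffding's inequality gives $\mathbb P[|C_k|<\beta n]\le e^{-2\beta^2n}$. This proves \eqref{eq:prob}.

Now assume $\Ev_r$ and let $i,j\in C_k$. Cut a path of length at most $\ell$ from $\a_i$ to $\a_j$ in $S_k$ into $\lceil\ell/r\rceil\le2\ell/r$ arcs of length at most $r$. Replace each interior cut point by a sample within distance $r$. Each resulting hop has length at most $3r$, so $\LF(\a_i,\a_j)\le(2\ell/r)(3r)^2=18\ell r$.
\end{proof}

\section{Proofs of the properties of the re-embedded points}
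\label{app:b}

Write $\e_i$ for the $i$th coordinate vector and $\bm 1_C$ for the indicator vector of $C$. By the definition of $B$, every $\v\in\R^n$ satisfies $\norm{B\v}^2=\sum_{s\le L}|\nu_s|(\q_s^T\v)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:intra}]
Take $\v=\e_i-\e_j$, so that $B\v=\b_i-\b_j$. The triangle inequality for $\LF$ and \eqref{eq:trivial} give $|D_{hi}-D_{hj}|\le2M\eps$ for every $h$. Thus each entry $(G\v)_h=(D_{hi}-D_{hj})-(D_{1i}-D_{1j})$ has magnitude at most $4M\eps$. By the first half of \eqref{eq:valid},
\[
\tau n\norm{B\v}^2\le\sum_{s=1}^n\nu_s^2(\q_s^T\v)^2=\norm{G\v}^2\le n(4M\eps)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Take $\w=\bm 1_{C_k}/|C_k|-\bm 1_{C_m}/|C_m|$, so that $B\w=\bar\b_k-\bar\b_m$ and $\norm{\w}^2\le2/(\beta n)$. The entries of $\w$ sum to zero, so $\w^TG\w=\w^TD\w$. This is the average of $D$ over $C_k\times C_k$, plus its average over $C_m\times C_m$, minus twice its average over $C_k\times C_m$. By \eqref{eq:trivial}, it is at most $2\eps^2-2\delta^4\le-\frac32\delta^4$. By the second half of \eqref{eq:valid},
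\[
\tfrac32\delta^4\le|\w^TG\w|\le\sum_{s=1}^n|\nu_s|(\q_s^T\w)^2\le\norm{B\w}^2+\tau_0n\norm{\w}^2\le\norm{B\w}^2+\tfrac12\delta^4.\qedhere
\]
\end{proof}

\section{Proof of recovery (Theorem~\ref{thm:main})}
\label{app:recovery}

\begin{proof}[Proof of Lemma~\ref{lem:son}]
(a) Replace the points $\x_i^*$, $i\in C$, by their mean $\bar\x$. By convexity of the norm, the total penalty between $C$ and its complement does not increase. The penalty inside $C$ falls by $P=\lambda\sum_{i<j\in C}\norm{\x_i^*-\x_j^*}$. Since $|C|\norm{\bar\x}^2\le\sum_{i\in C}\norm{\x_i^*}^2$, the quadratic term increases by at most
\[
\sum_{i\in C}\langle\x_i^*-\bar\x,\b_i\rangle=\frac1{|C|}\sum_{i<j\in C}\langle\x_i^*-\x_j^*,\b_i-\b_j\rangle\le P.
\]
The new point is therefore also a minimizer, so it equals $\x^*$.

(b) As a function of $\x_i$ alone, the penalty is convex and $\lambda(n-1)$-Lipschitz. By optimality, $\b_i-\x_i^*$ is a subgradient of this function at $\x_i^*$, so its norm is at most $\lambda(n-1)$.
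\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:lf} with $r=\kappa\sqrt\tau$, where
\[
\kappa=\min\left\{\frac{\beta\delta^2}{144\ell M},\ \frac{\min(r_0,\ell)}{\sqrt{\tau_0}}\right\}.
\]
Then $\Ev_r$ has the stated probability, with $c_0=\theta p(\kappa/3)^d$. On this event, leapfrog distances within clusters are at most $\eps=\beta\delta^2\sqrt\tau/(8M)$. Since $\sqrt\tau\le\delta^2\le M$, we have $\eps\le\beta\delta^2/8\le\delta^2/2$. Theorems~\ref{thm:intra} and~\ref{thm:inter} give
\begin{equation}
\norm{\b_i-\b_j}\le\tfrac12\beta\delta^2\le\lambda|C_k|\quad(i,j\in C_k),\qquad
\norm{\bar\b_k-\bar\b_m}\ge\delta^2=2\lambda n\quad(k\ne m).
\label{eq:final}
\end{equation}
By Lemma~\ref{lem:son}(a), $\x_i^*$ takes a single value on each $C_k$. Averaging Lemma~\ref{lem:son}(b) over $C_k$ shows that this value is within $\lambda(n-1)$ of $\bar\b_k$. By \eqref{eq:final}, the $K$ values are distinct.
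\end{proof}

For the order-preserving isometric embedding in $d=1$, the $S_k$ are disjoint intervals. So \eqref{eq:final} follows directly from $\eps\le\beta\delta^2/8$ and \eqref{eq:trivial}, and the proof ends in the same way.

\section{Existence of the eigengap (Lemma~\ref{lem:gap})}
\label{app:gap}

We use Weyl's inequality \cite{horn}: the $s$th singular values of two matrices differ by at most the operator norm of their difference.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\rho$ be the shortest-path metric on $\{1,\ldots,K\}$ with edge costs $\dist(S_k,S_m)^2$. Let $i\in C_k$ and $j\in C_m$. Counting only hops that change cluster gives $\LF(\a_i,\a_j)\ge\rho(k,m)$. Conversely, follow a shortest path for $\rho$. For each of its edges, take a closest pair of points of the two supports and move each to a sample within distance $r$. As $r<\delta$, neither point leaves its support. Link these hops to each other and to $\a_i,\a_j$ by at most $K$ paths of cost at most $18\ell r$ each. This gives $\LF(\a_i,\a_j)=\rho(k,m)+O(r)$.

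Let $Z=[\bm 1_{C_1},\ldots,\bm 1_{C_K}]$, let $t$ be the cluster of $\a_1$, and define $K\times K$ matrices by
\[
R_{km}=\rho(k,m)^2,\qquad H_{km}=(\e_k-\e_t)^TR(\e_m-\e_t)=R_{km}-R_{kt}-R_{tm}.
\]
The entries of $G-ZHZ^T$ are $O(r)$, so its operator norm is at most $Arn$ for a constant $A$. The matrix $H$ is nonzero, and its rank $L_*$ is the rank of the bilinear form $R$ on vectors with zero sum. Hence $L_*\le K-1$, and $L_*$ does not depend on $t$. Since $Z^TZ\succeq\beta nI$, the matrix $ZHZ^T$ also has rank $L_*$, and its nonzero singular values are at least $\beta n$ times the least nonzero singular value of $H$. There are only $K$ possibilities for $H$, so these values are at least $\sigma n$ for a constant $\sigma>0$. Now apply Weyl's inequality.
\end{proof}

\section{Proof of recovery on the line (Theorem~\ref{thm:1d})}
\label{app:1d}

Relabel the samples so that $a_1<\cdots<a_n$, and let $F$ be their distribution function. We use the classical representation of uniform spacings \cite{pyke}: the lengths of the $n+1$ intervals into which $F(a_1),\ldots,F(a_n)$ cut $[0,1]$ have the joint law of $E_0/W,\ldots,E_n/W$. Here the $E_i$ are independent exponential variables of mean $1$, and $W=\sum_iE_i$. We may thus assume that $F(a_{i+1})-F(a_i)=E_i/W$.

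\begin{proof}[Proof of Theorem~\ref{thm:1d}]
The variables $E_i-1$ and $Y_i=E_i^2-2E_i$ have mean zero. Replacing $E_i$ by $\min(E_i,n^{0.1})$ changes these means by $o(1/n)$ and confines each variable to an interval of length $n^{0.2}$. The replacement has no effect except with probability $O(ne^{-n^{0.1}})$. Apply Hoeffding's inequality with $t=n^{0.8}$ to each initial partial sum of the truncated variables. With probability $1-O(ne^{-n^{0.1}})$, we obtain
\begin{equation}
\max_iE_i\le n^{0.1},\qquad W=n+O(n^{0.8}),\qquad \max_{j<j'}\Bigl|\sum_{j\le i<j'}Y_i\Bigr|=O(n^{0.8}).
\label{eq:spacings}
\end{equation}

Let $I$ be a compact interval containing all the $S_k$. On $I$, the density is bounded away from zero and $g=1/f^2$ is Lipschitz. For consecutive samples in $I$, the gap $h_i=a_{i+1}-a_i$ satisfies $h_i=O(E_i/W)=O(n^{-0.9})$ and $E_i/W=f(a_i)h_i+O(h_i^2)$. Hence
\[
h_i^2=g(a_i)\frac{E_i^2}{W^2}+O(h_i^3),\qquad
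\int_{a_i}^{a_{i+1}}\frac{dx}{f(x)}=g(a_i)\frac{E_i}{W}+O(h_i^2).
\]
Sum these over $j\le i<j'$, where $a_j,a_{j'}\in I$. Since $\sum h_i\le|I|$,
\[
\LF(a_j,a_{j'})-\frac2W\int_{a_j}^{a_{j'}}\frac{dx}{f(x)}=\frac1{W^2}\sum_{j\le i<j'}g(a_i)Y_i+O(n^{-1.8}).
\]
Over this range, the sequence $g(a_i)$ is bounded and has total variation $O(1)$. Summation by parts and \eqref{eq:spacings} therefore bound the sum on the right by $O(n^{0.8})$. Also $1/W=1/n+O(n^{-1.2})$. So, uniformly over samples $a_j<a_{j'}$ in $I$,
\begin{equation}
b_{j'}-b_j=\frac2n\int_{a_j}^{a_{j'}}\frac{dx}{f(x)}+O(n^{-1.2}).
\label{eq:1d}
\end{equation}

By Hoeffding's inequality, each $S_k$ contains at least $(\mu(S_k)-\eps)n$ samples, except with probability at most $Ke^{-2\eps^2n}$. For $A$ large enough, the first assertion follows from \eqref{eq:1d} and Lemma~\ref{lem:son}(a). Under the hypothesis of the second assertion, \eqref{eq:1d} places the images of samples from different intervals at least $2\lambda n$ apart. By Lemma~\ref{lem:son}(b), they receive different labels.
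\end{proof}

\end{document}
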